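\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{SDSOS and bounded factor-width hierarchies stall at a dimension-free order under packing constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hierarchy of factor width $k$ replaces each semidefinite constraint of the Lasserre hierarchy by constraints on its $k\times k$ principal submatrices. The case $k=2$ is the SDSOS hierarchy, which is known to stall on particular examples. We prove that approximate stalling is the rule, for every $k\ge 2$ and every objective, when the constraints are upper bounds on sums of monomial squares. This covers the ball, the box, and bounded intersections of any number of centered axis-parallel ellipsoids. For data of fixed degree, the relaxation of order $O(k\varepsilon^{-3}\log^3(kH/\varepsilon))$ attains the limit of the whole hierarchy, up to $\varepsilon$ times the range of the objective over that relaxation. The Lasserre relaxation of the same order is at least as good, in the same sense. Here $H$ is a normalized bound on the constraint coefficients, equal to one in the examples above. The numbers of variables and constraints play no other role. The dependence on $k$ is optimal up to the logarithmic factor, and the theorem fails if equality constraints are allowed. For 0/1 packing problems of fixed degree, the Sherali--Adams linear program of level $O(k/\varepsilon)$ is as strong as the whole hierarchy, up to a factor $1-\varepsilon$.
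\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{eq:pop}
\inf_{x\in\mathbb{R}^n}\ f(x)\quad\text{s.t.}\quad g_j(x)\ge 0,\quad j=1,\dots,m,
\end{equation}
with polynomial data, and we set $g_0:=1$. For $\alpha\in\mathbb{N}^n$, write $|\alpha|=\sum_i\alpha_i$ and $\supp\alpha=\{i:\alpha_i>0\}$. A \emph{$k$-nomial} is a polynomial $p=\sum_\alpha p_\alpha x^\alpha$ with at most $k$ nonzero coefficients. The entrywise product of two vectors is denoted $t\circ x$.

Call a linear functional $L$ on the polynomials of degree at most $2d$ \emph{$(k,d)$-feasible} if $L(1)=1$ and
\begin{equation}\label{eq:feas}
L(p^2g_j)\ge 0\quad\text{for } j=0,\dots,m \text{ and all $k$-nomials $p$ with }\deg(p^2g_j)\le 2d .
\end{equation}
Taking extrema over these functionals, define
\[
f_{k,d}:=\inf_L L(f),\qquad \Delta_{k,d}:=\sup_L L(f)-\inf_L L(f),\qquad f_{k,\infty}:=\lim_{d\to\infty}f_{k,d}.
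\]
We call $k$ the \emph{width} and $d$ the \emph{order}. For $k=\infty$ this is the Lasserre hierarchy \cite{La,Pa}, which converges under the hypothesis of Putinar's theorem \cite{Pu}.

For finite $k$, condition \eqref{eq:feas} says that the $k\times k$ principal submatrices of the moment and localizing matrices are positive semidefinite. The dual problem searches for identities $f-\lambda=\sum_j\sigma_jg_j$ in which the $\sigma_j$ are sums of squares of $k$-nomials, so that their Gram matrices have factor width at most $k$ \cite{BCPT}. Any such identity, whatever its degree and length, has $\lambda\le f_{k,\infty}$. Width two corresponds to the SDSOS polynomials of Ahmadi and Majumdar \cite{AM}. Their DSOS polynomials give weaker bounds.

Can a high order make up for a small width? The closest earlier results are the following.
\begin{enumerate}
\item Josz \cite{Jo} found a convex quadratic on the unit disc for which $f_{2,d}$ does not depend on $d$ and lies below the infimum. Ahmadi and Majumdar have a related example on the sphere \cite{AM,AMr}.
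\item Gouveia, Kova\v{c}ec and Saee \cite{GKS} showed that multiplying a quadratic form by a power of $\sum_i x_i^2$ does not help at width two, nor at any width if the form is symmetric. Goel and Reznick \cite{GR} showed that, in fixed degree, the cones grow strictly with $k$ until they reach all sums of squares. They asked about their behavior as $n\to\infty$.
\item Kurpisz and de Wolff \cite{KW} showed that on 0/1 problems, an SDSOS certificate can be turned into a Sherali--Adams certificate of comparable degree.
\item Convergent hierarchies based on DSOS polynomials do exist once the shape of the certificate is changed \cite{AH,AMr,RVZ}.
\end{enumerate}
The negative results in this list concern special polynomials or a fixed degree. Our purpose is to bound the power of the \emph{entire} hierarchy of width $k$, for all objectives, on a large class of feasible sets that includes the one in \cite{Jo}. We show that orders beyond roughly $k$ bring almost nothing, however large the problem is.

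Section \ref{sec:results} states the results and Section \ref{sec:proof} proves them. Their meaning and limits are examined in Section \ref{sec:disc}, and Section \ref{sec:conc} sums up.

\section{Results}\label{sec:results}
A \emph{packing problem of type $(D,H)$} is a problem
\begin{equation}\label{eq:pack}
\boxed{\ \inf_{x\in\mathbb{R}^n} f(x)\quad\text{s.t.}\quad g_j:=1-h_j\ge 0,\qquad h_j=\sum_{\gamma\ne0}a_{j,\gamma}x^{2\gamma},\quad a_{j,\gamma}\ge 0\ }
\end{equation}
with the following properties:
\begin{enumerate}
\item $f$ and the $h_j$ have degree at most $2D$;
\item each $x_i^2$ has coefficient at least one in some $h_j$;
\item $\sum_{\gamma:\,\gamma_i>0}a_{j,\gamma}\le H$ for all $i$ and $j$.
\end{enumerate}
The objective is otherwise arbitrary. The second property places the feasible set $K$ inside $[-1,1]^n$ and forces $H\ge1$. We set $h_0:=0$.

The ball, the box, and any family of ball constraints on groups of variables that cover all the variables have $H=1$. So does every bounded set given by inequalities $\sum_i a_{j,i}x_i^2\le1$ with $a_{j,i}\ge0$, after a rescaling of the variables, which affects none of the hierarchies. So does the unit $\ell_{2D}$-ball with the redundant box constraints. In the variables $u_i=x_i^2$, the class contains all packing polytopes.

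\begin{theorem}\label{th:main}
For every $D$ there is a constant $C_D$ with the following property. Consider a packing problem of type $(D,H)$, an integer $k\ge2$, and $0<\varepsilon\le1/2$. If
\[
d\ \ge\ C_D\,k\,\varepsilon^{-3}\log^3(kH/\varepsilon),
\]
then
\[
f_{k,\infty}\ \le\ f_{\ell,d}+\varepsilon\,\Delta_{\ell,d}\qquad\text{for all } k\le \ell\le\infty .
\]
\end{theorem}

With $\ell=k$, the hierarchy approaches its own limit at a rate that does not depend on $n$ or $m$. With $\ell=\infty$, one Lasserre relaxation is essentially as strong as all the relaxations of width $k$ together. If $-f$ is a sum of nonconstant monomial squares, then $\Delta_{\ell,d}=|f_{\ell,d}|$ and the error is multiplicative.

For 0/1 variables, a linear program is enough. Let $P$ and $h_j$ be polynomials of degree at most $D$ with nonnegative coefficients, and consider a feasible problem
\begin{equation}\label{eq:01}
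\max\ P(x)\quad\text{s.t.}\quad g_j:=b_j-h_j\ge0,\qquad \pm(x_i^2-x_i)\ge 0 .
\end{equation}
Let $U_k$ be the limit of the upper bounds of width $k$. Let $\mathrm{SA}_r$ be the Sherali--Adams bound \cite{SA} of level $r$. By this we mean the maximum of $L(P)$ over the functionals on functions on $\{0,1\}^n$ of degree at most $r+D$ such that $L(1)=1$ and $L(qg_j)\ge0$, for $j=0,\dots,m$ and every nonnegative function $q$ of at most $r$ variables.

\begin{theorem}\label{th:01}
For problem \eqref{eq:01} and every $r>D$,
\[
U_k\ \ge\ \Bigl(1-\frac{D(k+1)}{r-D}\Bigr)\mathrm{SA}_r .
\]
\end{theorem}

The last result shows that the order in Theorem \ref{th:main} must grow linearly with $k$, and that some hypothesis on the constraints is needed.

\begin{theorem}\label{th:sharp}
\begin{enumerate}
\item[(a)] In a packing problem where $-f$ is a sum of at most $k-1$ monomial squares, $f_{k,\infty}$ is the global infimum.
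\item[(b)] There is $a>0$ such that, for all large $k$, some packing problem of type $(3,1)$ has $f_{k,\infty}\ge-3/4$, whereas $f_{\ell,d}=-1$ and $\Delta_{\ell,d}=1$ for all $\ell$ and all $3\le d\le ak$.
\item[(c)] If the constraints of that problem are turned into equalities, these values of $f_{\ell,d}$ and $\Delta_{\ell,d}$ are unchanged, and already $f_{2,\infty}\ge-3/4$.
\end{enumerate}
\end{theorem}

\section{Proof}\label{sec:proof}
Like Josz \cite{Jo}, we exhibit one infinite sequence of moments that is feasible at all orders. Here it has to be built from an arbitrary feasible functional $L$ of finite order. We first remove the moments involving many variables, which can be done without losing feasibility. We then damp the moments and remove those of high degree. This causes an exponentially small violation, which we repair with a second functional that is strictly feasible at all orders.

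For a packing problem and a $(k,d)$-feasible $L$ with $k\ge2$, we have
\begin{gather}
L(x^{\alpha+\beta})^2\le L(x^{2\alpha})L(x^{2\beta}),\label{eq:cs}\\
0\le L(x^{2\alpha}h_j)\le L(x^{2\alpha}),\qquad 0\le L(x^{2\beta})\le L(x^{2\alpha})\ \text{ if }\beta\ge\alpha,\label{eq:mono}
\end{gather}
whenever the displayed polynomials have degree at most $2d-2D$. The last inequality holds because $1-x_i^2$ is some $g_j$ plus a sum of monomial squares.

\subsection{Removing large supports}
Fix an integer $s\ge1$. Put $e_l(i)=\binom{s-i+l}{l}$ for $0\le i\le s$ and $e_l(i)=0$ for $i>s$. Then $e_l(i)-e_l(i+1)=e_{l-1}(i)$ for $l\ge1$. Define a linear map $\Phi$ by
\[
\Phi x^\beta:=\varphi(|\supp\beta|)\,x^\beta,\qquad \varphi(i):=e_{k+1}(i)/e_{k+1}(0).
\]
Each step of $\varphi$ is at most $e_k(0)/e_{k+1}(0)=(k+1)/(s+k+1)$, so
\begin{equation}\label{eq:phi}
1-i(k+1)/s\le\varphi(i)\le1 .
\end{equation}
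Let $p_O$ denote $p$ with the variables outside the set $O$ replaced by zero.

\begin{lemma}\label{lem:thin}
For every $k$-nomial $p$ and every $\gamma\in\mathbb{N}^n$, there are $w_O,w'_O\ge0$ such that
\[
\Phi(p^2)=\sum_{|O|\le s}w_O\,p_O^2,\qquad x^\gamma\Phi(p^2)-\Phi(x^\gamma p^2)=x^\gamma\sum_{|O|\le s}w'_O\,p_O^2 .
\]
Moreover, $w_O\ge(s+1)^{-k-1}$ if $O$ is the support of a monomial of $p$ and $|O|\le s$.
\end{lemma}

\begin{proof}
Define a linear form $\mathcal E$ on functions of $z\in\{0,1\}^n$ by $\mathcal E\prod_{i\in S}z_i=\varphi(|S|)$. The two left-hand sides are $\mathcal E[p(z\circ x)^2]$ and $x^\gamma\mathcal E[(1-z^\gamma)p(z\circ x)^2]$.

Consider $x^\gamma$ and the monomials of $p$. We query coordinates of $z$ one at a time, and call a monomial alive as long as none of its coordinates has been found to be zero. While some alive monomial has an unqueried coordinate, we query the first such coordinate. Each answer zero kills a monomial. This partitions $\{0,1\}^n$ into subcubes $\{z_O=1,\ z_N=0\}$ with $|N|\le k+1$.

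On such a subcube, $z^\gamma$ is constant and $p(z\circ x)=p_O$. The value of $\mathcal E$ on its indicator is
\[
\sum_{T\subseteq N}(-1)^{|T|}\varphi(|O|+|T|)=\frac{e_{k+1-|N|}(|O|)}{e_{k+1}(0)} .
\]
This is zero if $|O|>s$, and at least $(s+1)^{-k-1}$ otherwise. Finally, if $S$ is the support of a monomial of $p$, the subcube containing the indicator vector of $S$ has $O=S$.
\end{proof}

Consequently, if $g=b-\sum_\gamma a_\gamma x^\gamma$ with $a_\gamma\ge0$, then
\begin{equation}\label{eq:thin}
\Phi(p^2g)\ \text{ is a nonnegative combination of the }\ p_O^2\,g\ \text{ and }\ a_\gamma\, p_O^2\,x^\gamma,\quad |O|\le s .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:01}]
Let $L$ attain $\mathrm{SA}_r$ and take $s=r-D$. The functional $y=L\circ\Phi$ is defined on all polynomials. It vanishes on the multiples of $x_i^2-x_i$, because $y(x^\beta)$ depends only on $\supp\beta$. The functions $p_O^2$ and $p_O^2x^\gamma$ in \eqref{eq:thin} are nonnegative on $\{0,1\}^n$ and depend on at most $r$ variables. Hence $y(p^2g_j)\ge0$ for every $k$-nomial $p$. Thus $U_k\ge y(P)\ge\varphi(D)L(P)$, and \eqref{eq:phi} concludes.
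\end{proof}

\subsection{Sparse polynomials on an interval}
We use the classical formula behind M\"untz's theorem \cite[Section 4.2]{BE}. If $J\subset\mathbb N$ is finite and $a\in\mathbb N\setminus J$, the distance in $L^2[0,1]$ from $v^a$ to the span of $\{v^b:b\in J\}$ is
\[
(2a+1)^{-1/2}\prod_{b\in J}\frac{|a-b|}{a+b+1}.
\]

\begin{lemma}\label{lem:muntz}
Let $k\ge2$ and let $p$ be a $k$-nomial in the variables indexed by $S$. Then
\[
|p_\alpha|\le(2|\alpha|+2)^{k+|S|}\,\|p\|_{L^2([0,1]^S)} .
\]
If $p$ is univariate and $a\ge1$, then also $|p_a|\le k^{7a}\|p\|_{L^2[0,1]}$.
\end{lemma}

\begin{proof}
By the formula, there is a function $\psi$ orthogonal to the $v^b$, $b\in J$, with $\langle\psi,v^a\rangle=1$ and
\[
\|\psi\|\le\sqrt{2a+1}\,\prod_{b\in J}\Bigl(1+\frac{2a+1}{|a-b|}\Bigr).
\]
Assign each exponent $\beta\ne\alpha$ of $p$ to one coordinate $i$ where $\beta_i\neq\alpha_i$. In coordinate $i$, take $a=\alpha_i$ and let $J$ consist of the assigned values $\beta_i$. The tensor product of the resulting functions $\psi$ has inner product $p_\alpha$ with $p$. Since $\sum_i|J|\le k-1$, the first bound follows.

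In one variable, the $i$th smallest of the numbers $|a-b|$ is at least $i/2$. The product is thus at most $\prod_{i=1}^{k-1}(1+1/i)^{4a+2}=k^{4a+2}$, and $\sqrt{2a+1}\le k^a$.
\end{proof}

The next measure makes each low power almost orthogonal to all sparse combinations of higher powers.

\begin{lemma}\label{lem:nu}
Let $B\ge3$, $k\ge2$, $0<\tau\le1/2$ and $\xi=(\tau/k)^{8B}$. There is an absolutely continuous measure $\nu$ on $[0,1]$, of mass at most $\tau^2$ and density at least $\xi^{2B^2}$, such that
\[
\Bigl|\int_0^\lambda v^aQ\,d\nu\Bigr|\le\tau\Bigl(\int_0^\lambda v^{2a}d\nu\Bigr)^{1/2}\Bigl(\int_0^\lambda Q^2d\nu\Bigr)^{1/2}
\]
whenever $\tau\le\lambda\le1$, $1\le a<B$, and $Q$ is a $k$-nomial whose exponents all exceed $a$.
\end{lemma}

\begin{proof}
Put $l_b=\tau\xi^{2(B-b)}$. For $1\le b<B$, let $\nu_b$ be the uniform probability measure on $[0,l_b]$. Let $\nu_B$ have density $1/\tau$ on $[0,1]$. Set $\nu=\sum_{b=1}^B\xi^{2b^2}\nu_b$, and call its $b$th term level $b$. The mass is at most $B\xi^2/\tau\le\tau^2$, and level $B$ gives the bound on the density. From now on, restrict all measures to $[0,\lambda]$.

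Level $b<B$ contributes
\[
\frac{\tau^{2a}\xi^{4aB-2a^2}}{2a+1}\;\xi^{2(b-a)^2}
\]
to $\int v^{2a}d\nu$. Level $B$ contributes at most $\tau^{-2B}$ times the same expression with $b=B$. So the levels other than $a$ carry a fraction at most $B\tau^{-2B}\xi^2$ of this integral.

The measure $\nu_{a+1}$ dominates the uniform probability measure on $[0,l_{a+1}]$. By Lemma \ref{lem:muntz} applied to $Q(l_{a+1}v)$,
\[
\sup_{[0,l_a]}|Q|\le\sum_{e>a}(k^7\xi^2)^e\,\|Q\|_{L^2(\nu_{a+1})}\le2(k^7\xi^2)^{a+1}\|Q\|_{L^2(\nu_{a+1})}.
\]
As $2a^2+4(a+1)=2(a+1)^2+2$, level $a$ carries a fraction at most $4k^{14B}\xi^2$ of $\int Q^2d\nu$.

Apply the Cauchy--Schwarz inequality separately to level $a$ and to the sum of the other levels. This proves the claim with the constant $(2k^{7B}+\sqrt B\,\tau^{-B})\xi\le\tau$.
\end{proof}

\subsection{Bounding a moment by a feasible point}
Consider a packing problem, and let $c\ge2$, $s\ge1$ and $M\ge1$ be integers. Set
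\[
\rho=1-\frac1c,\qquad \tau=\frac1{8csH},\qquad E=2sD+2\sqrt{3DsM\log(4s)} .
\]
For $|S|\le s$, let $K_S$ be the set of $v\in[0,1]^S$, extended by zero, that land in $\rho K$ when all coordinates $v_i\le\tau$ are replaced by zero. This set is stable under decreasing coordinates. Its nonempty fibers in each coordinate of $S$ are intervals containing $[0,\tau]$. Moreover,
\begin{equation}\label{eq:slack}
h_j(v)\le\rho^2+sH\tau^2\le\rho\qquad(v\in K_S).
\end{equation}
Let $[\beta]$ denote the clipped exponent, $[\beta]_i=\min(\beta_i,2D)$.

\begin{lemma}\label{lem:point}
Let $L$ be $(2,d)$-feasible with $d\ge D(s+M+2)$. Suppose that $|\alpha|\le M$ and that $S=\supp\alpha$ has at most $s$ elements. Then there is $v\in K_S$, with $v_i\ge\tau$ for all $i\in S$, such that
\[
\rho^{2|\alpha|}L(x^{2\alpha})\le2\tau^{-2E}\,v^{2\alpha}\,L(x^{[2\alpha]}).
\]
\end{lemma}

\begin{proof}
Let $\Lambda(q)=L(x^{[2\alpha]}q)$ and $b_i=\max(\alpha_i-D,0)$, so that $L(x^{2\alpha})=\Lambda(x^{2b})$. It suffices to find a nonnegative point $z\in K$ and an exponent $X\le b$ with
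\begin{equation}\label{eq:X}
|\alpha-X|\le E,\qquad \Lambda(x^{2b})\le2z^{2X}\Lambda(1).
\end{equation}
Indeed, $v_i=\max(\rho z_i,\tau)$, $i\in S$, then defines a point of $K_S$ with $v^{2\alpha}\ge\rho^{2|\alpha|}\tau^{2E}z^{2X}$.

Let $w_i=\sqrt{3Db_i\log(4s)}$ and $b'_i=\max(b_i-w_i,0)$. If $b'=0$, take $z=0$ and $X=0$, and use \eqref{eq:mono}. Otherwise, let $z$ maximize $\prod_i z_i^{b'_i}$ over the nonnegative points of $K$ supported on $\supp b'$. Moving toward the origin decreases each active $h_j$ at a positive rate, so the Karush--Kuhn--Tucker conditions hold. They read
\[
b'=\sum_j\lambda_j\sum_\gamma a_{j,\gamma}z^{2\gamma}\,\gamma,
\]
where $\lambda_j\ge0$, and $h_j(z)=1$ if $\lambda_j>0$. Put $\lambda=\sum_j\lambda_j$ and $h=\sum_j(\lambda_j/\lambda)h_j=\sum_\gamma a_\gamma x^{2\gamma}$. As in the duality theory of geometric programming \cite{DPZ}, the numbers $a_\gamma z^{2\gamma}$ form a probability distribution on exponents. Its mean is $b'/\lambda$. Since $1\le|\gamma|\le D$, we have $\lambda\le M$.

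Let $X$ be the sum of $N=\lfloor\lambda\rfloor$ independent samples from this distribution. If $b'_i=0$, then $X_i=0$. Otherwise $w_i\le b_i$, the mean of $X_i$ lies in $[b'_i-D,b'_i]$, and its variance is at most $Db_i$. Bernstein's inequality gives
\[
\Pr\bigl(|X_i-\E X_i|>w_i\bigr)\le2\exp\bigl(-w_i^2/(3Db_i)\bigr)=1/(2s).
\]
So with probability at least $1/2$, we have $0\le b_i-X_i\le2w_i+D$ for all $i\in S$. On this event, $|\alpha-X|\le 2sD+2\sum_iw_i\le E$ and $\Lambda(x^{2X})\ge\Lambda(x^{2b})$. By \eqref{eq:mono} and the expansion of $h^N$,
\[
\Lambda(1)\ge\Lambda(h^N)\ge\E\bigl[\Lambda(x^{2X})/z^{2X}\bigr].
\]
Hence some outcome in the event satisfies \eqref{eq:X}.
\end{proof}

\subsection{A strictly feasible functional of infinite order}
From here until the end of the proof of Theorem \ref{th:main}, assume that $c\ge2D$, $s=c(k+1)$, $M\ge s$, $d\ge5DM$, and that $L$ is $(k,d)$-feasible. We will only evaluate $L$ in degree at most $4DM$, so \eqref{eq:cs} and \eqref{eq:mono} are available.

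Take $\nu$ and $\xi$ from Lemma \ref{lem:nu} with $B=3D$. Let $\mu_S$ be the restriction of $\nu^{\otimes S}$ to $K_S$ if $|S|\le s$, and zero otherwise. In particular, $\mu_\emptyset$ is a unit mass. Since $\nu$ has mass at most $\tau^2$,
\begin{equation}\label{eq:marg}
\text{for $S\subseteq S'$, the marginal of $\mu_{S'}$ on $[0,1]^S$ is at most }\tau^{2|S'\setminus S|}\mu_S .
\end{equation}
Define two linear functionals on all polynomials by
\[
\mu(x^\beta)=\int v^\beta\,d\mu_{\supp\beta},\qquad Z(x^\beta)=L(x^{[\beta]})\,\mu(x^\beta),
\]
where $Z(x^\beta)=0$ if $|\supp\beta|>s$.

\begin{lemma}\label{lem:Z}
For every $k$-nomial $p$ and every $j$, we have $Z(p^2g_j)\ge0$. Moreover, if $|\alpha|\le M$ and $|\supp\alpha|\le s$, then
\[
Z(p^2g_j)\ge\kappa\,\rho^{2|\alpha|}p_\alpha^2L(x^{2\alpha}),\qquad
\kappa:=\frac{(\xi^{2B^2}\tau)^s\,\tau^{2E}}{4c\,(2M+2)^{4s}} .
\]
\end{lemma}

\begin{proof}
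Write $p=\sum_\pi p^{(\pi)}$, where $p^{(\pi)}$ collects the terms with $[\alpha]=\pi$. There are at most $k$ pieces.

\emph{Distinct pieces are almost orthogonal.} Let $\pi\ne\pi'$ and $|\gamma|\le D$, and put $P=x^\gamma p^{(\pi)}$ and $P'=x^\gamma p^{(\pi')}$. All monomials of $P$ have the same support $S$, and all those of $P'$ have the same support $S'$. We claim that
\begin{equation}\label{eq:orth}
|\mu(PP')|\le\tau\,\mu(P^2)^{1/2}\mu(P'^2)^{1/2}.
\end{equation}
If $S\ne S'$, this follows from the Cauchy--Schwarz inequality for $\mu_{S\cup S'}$ and \eqref{eq:marg}. If $S=S'$, we may assume that $\pi_i<\pi'_i$ for some $i$. Then $\pi_i<2D$, so $x_i$ has the same exponent $a=\pi_i+\gamma_i<3D$ in every term of $P$. It has a larger exponent in every term of $P'$. Also $a\ge1$, because $i\in S'=S$. Apply Lemma \ref{lem:nu} on each fiber of $K_S$ in coordinate $i$, and then the Cauchy--Schwarz inequality in the remaining coordinates. This proves \eqref{eq:orth}.

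Next, for exponents $\alpha,\beta$ with $|\supp(\alpha+\beta)|\le s$, we can write $[\alpha+\beta]=\alpha'+\beta'$ with $\alpha'_i\ge\min(\alpha_i,D)$ and $\beta'_i\ge\min(\beta_i,D)$. By \eqref{eq:cs} and \eqref{eq:mono},
\[
L(x^{[\alpha+\beta]})^2\le L(x^{[2\alpha]})L(x^{[2\beta]}).
\]
We have $Z(PP')=L(x^{[\pi+\pi'+2\gamma]})\mu(PP')$, and similarly for $P^2$ and $P'^2$. Therefore \eqref{eq:orth} holds with $Z$ in place of $\mu$. Summing over pairs of pieces,
\begin{equation}\label{eq:diag}
\Bigl|Z(p^2x^{2\gamma})-\sum_\pi Z\bigl((p^{(\pi)})^2x^{2\gamma}\bigr)\Bigr|\le k\tau\sum_\pi Z\bigl((p^{(\pi)})^2x^{2\gamma}\bigr),
\end{equation}
and all the terms of these sums are nonnegative.

\emph{Each piece satisfies the constraints with room to spare.} Let $q=p^{(\pi)}$ and $S=\supp\pi$. If $|S|>s$, then $Z$ vanishes on all multiples of $q^2$. Otherwise, split the terms $a_{j,\gamma}x^{2\gamma}$ of $h_j$ into three groups.
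\begin{itemize}
\item Those with $\supp\gamma\subseteq S$ contribute at most $\rho Z(q^2)$ to $Z(q^2h_j)$, by \eqref{eq:mono} and \eqref{eq:slack}.
\item Those whose support meets both $S$ and its complement have $\mu(q^2x^{2\gamma})\le\tau^2\mu(q^2)$, by \eqref{eq:marg}. Their coefficients add up to at most $sH$, so they contribute at most $sH\tau^2Z(q^2)$.
\item Those whose support avoids $S$ satisfy the same bound on $\mu$, and $[2\pi+2\gamma]=[2\pi]+2\gamma$. They contribute at most $\tau^2\mu(q^2)L(x^{[2\pi]}h_j)\le\tau^2Z(q^2)$.
\end{itemize}
Thus $Z(q^2h_j)\le(1-\frac3{4c})Z(q^2)$. Since $k\tau\le\frac1{8c}$, inequality \eqref{eq:diag} yields
\begin{equation}\label{eq:room}
Z(p^2g_j)\ge\frac1{2c}\sum_\pi Z\bigl((p^{(\pi)})^2\bigr)\ge0 .
\end{equation}

\emph{The lower bound.} Given $\alpha$, take $\pi=[\alpha]$ and the point $v$ of Lemma \ref{lem:point}. The box $\prod_{i\in S}[0,v_i]$ lies in $K_S$ and has volume at least $\tau^s$. Lemma \ref{lem:muntz}, rescaled to this box, gives
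\[
Z\bigl((p^{(\pi)})^2\bigr)\ge L(x^{[2\alpha]})\,(\xi^{2B^2}\tau)^s\,(2M+2)^{-4s}\,p_\alpha^2v^{2\alpha}.
\]
Combine this with Lemma \ref{lem:point} and \eqref{eq:room}.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
Let $L$ be $(\ell,d)$-feasible. Let $t\in[0,1]^n$ be a random vector that equals $(1,\dots,1)$ with probability $\rho$ and is uniform on $[0,1]^n$ with probability $1/c$. Put $Tq(x)=\E\,q(\rho^2t\circ x)$. Define
\[
Y(x^\beta)=\begin{cases}L(\Phi Tx^\beta)&\text{if }|\beta|\le M,\\0&\text{otherwise,}\end{cases}
\qquad
Z^+(x^\beta)=\begin{cases}0&\text{if }|\beta|\le2D,\\Z(x^\beta)&\text{otherwise.}\end{cases}
\]
The functional we want is
\[
y:=Y+\delta Z^+,\qquad \delta:=\bigl(2k^2c^2\,2^{8D}(s+1)^{k+1}(4D+2)^{2k+4D}\bigr)^{-1}.
\]
It satisfies $y(1)=1$. Fix an index $j$ and a $k$-nomial $p$ of any degree. Let $\bar p$ collect the terms of $p$ with $|\alpha|\le M$ and $|\supp\alpha|\le s$, and put
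\[
m_0=\max_{|\alpha|\le2D}p_\alpha^2L(x^{2\alpha}),\qquad m_1=\max_{|\alpha|\le M}\rho^{2|\alpha|}\bar p_\alpha^{\,2}L(x^{2\alpha}).
\]

\emph{Step 1: the cost of the two truncations.} We have $Y(p^2g_j)=Y(\bar p^2g_j)$. This differs from $L(\Phi T(\bar p^2g_j))$ by the terms $x^{\alpha+\beta+2\gamma}$ of degree above $M$, where $x^\alpha,x^\beta$ occur in $\bar p$ and $x^{2\gamma}$ occurs in $g_j$. The map $\Phi T$ multiplies such a term by a number between $0$ and $\rho^{M+|\alpha|+|\beta|}$. By \eqref{eq:cs},
\[
\rho^{|\alpha|+|\beta|}\bigl|p_\alpha p_\beta L(x^{\alpha+\beta+2\gamma})\bigr|\le\tfrac12\rho^{2|\alpha|}p_\alpha^2L(x^{2\alpha+2\gamma})+\tfrac12\rho^{2|\beta|}p_\beta^2L(x^{2\beta+2\gamma}).
\]
Sum over $\gamma$, weighting by the coefficients of $1+h_j$ and using \eqref{eq:mono}. Then sum over the at most $k^2$ pairs $(\alpha,\beta)$. This gives
\begin{equation}\label{eq:t1}
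Y(p^2g_j)\ge L(\Phi T(\bar p^2g_j))-2k^2\rho^Mm_1 .
\end{equation}
For $|\beta|\le2D$, we have $Z(x^\beta)=\mu(x^\beta)L(x^\beta)$ with $0\le\mu(x^\beta)\le1$. The same computation without the powers of $\rho$, together with Lemma \ref{lem:Z}, gives
\begin{equation}\label{eq:t2}
Z^+(p^2g_j)\ge Z(p^2g_j)-2k^2m_0\ge\kappa m_1-2k^2m_0 .
\end{equation}

\emph{Step 2: the main term.} Fix $t$ and let $q(x)=\bar p(\rho^2t\circ x)$. The polynomial $g_j(\rho^2t\circ x)$ equals $1/c+\rho g_j(x)$ plus a sum of monomial squares. By \eqref{eq:thin}, $L\circ\Phi$ is nonnegative on $q^2g_j$ and on each $(qx^\gamma)^2$ with $|\gamma|\le D$. Suppose that $m_0>0$ is attained at $\alpha$, and let $S=\supp\alpha$. Lemma \ref{lem:thin} gives, for almost every $t$,
\[
L\bigl(\Phi(q^2\,g_j(\rho^2t\circ x))\bigr)\ge c^{-1}L(\Phi(q^2))\ge c^{-1}(s+1)^{-k-1}L(q_S^2)\ge 0 .
\]
Let $\beta$ range over the exponents of $\bar p_S$. By Lemma \ref{lem:muntz}, the quadratic form
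\[
(u_\beta)\ \mapsto\ \int_{[0,1]^S}\Bigl(\sum_\beta u_\beta t^\beta\Bigr)^2dt-(4D+2)^{-2k-4D}u_\alpha^2
\]
is positive semidefinite. The substitution $u_\beta=\rho^{2|\beta|}p_\beta x^\beta$ turns it into a sum of squares of $k$-nomials, on which $L$ is nonnegative. Recall that $t$ is uniform with probability $1/c$, and note that $\rho^{4|\alpha|}\ge2^{-8D}$. Averaging over $t$ gives
\begin{equation}\label{eq:t3}
L(\Phi T(\bar p^2g_j))\ge2k^2\delta\,m_0 .
\end{equation}
When $m_0=0$, this follows from the nonnegativity noted above.

\emph{Step 3: feasibility at all orders.} By \eqref{eq:t1}, \eqref{eq:t2} and \eqref{eq:t3},
\[
y(p^2g_j)\ge(\delta\kappa-2k^2\rho^M)\,m_1 .
\]
Put $\omega=\log(ckH)$. With constants depending only on $D$, the logarithms of $s$, $1/\tau$ and $1/\xi$ are $O(\omega)$. Hence
\[
\log\frac{2k^2}{\delta\kappa}=O\bigl(s\omega+s\log M+\sqrt{sM}\,\omega^{3/2}\bigr).
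\]
For $M=\lceil Csc^2\omega^3\rceil$ with $C=C(D)$ large, this is at most $M/c$. Since $\rho^M\le e^{-M/c}$, we get $y(p^2g_j)\ge0$. Thus $y$ is feasible at width $k$ for every order, and $f_{k,\infty}\le y(f)$.

\emph{Step 4: the objective.} We may assume that $f(0)=0$. Write $\Delta=\Delta_{\ell,d}$, which is finite by \eqref{eq:cs} and \eqref{eq:mono}. For $z\in[0,1]^n$, the difference $g_j(z\circ x)-g_j(x)$ is a sum of monomial squares. So $q\mapsto L(q(z\circ x))$ is $(\ell,d)$-feasible. Comparing with $z=0$, we find $|L(f(z\circ x))|\le\Delta$.

It follows that the two univariate polynomials
\[
w\mapsto L(f(wx))\qquad\text{and}\qquad w\mapsto\sum_\beta f_\beta\,w^{|\supp\beta|}L(Tx^\beta)
\]
are bounded by $\Delta$ on $[0,1]$. For the second one, average over $t$ and keep each variable independently with probability $w$. Both have degree at most $2D$, so their coefficients are $O(\Delta)$.

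The second polynomial and \eqref{eq:phi} give $L(\Phi Tf)-L(Tf)=O(\Delta/c)$. The definition of $t$ gives $|L(Tf)-L(f(\rho^2x))|\le2\Delta/c$. The first polynomial gives $L(f(\rho^2x))-L(f)=O(\Delta/c)$. Since $Z^+(f)=0$,
\[
f_{k,\infty}\le y(f)=L(\Phi Tf)\le L(f)+O(\Delta/c).
\]
Take $c=\lceil C'/\varepsilon\rceil$ with $C'=C'(D)$ large, and then the infimum over $L$. The order required is $5DM=O(k\varepsilon^{-3}\log^3(kH/\varepsilon))$. \qed

\subsection{Proof of Theorem \ref{th:sharp}}
(a) Let $P=-f$ and $P^*=\max_KP$. Fix integers $N\ge2$ and $c\ge2$. Let $L$ be $(k,d)$-feasible with $d$ large, and put $\lambda=L(P)\ge0$. In the identity
\[
P^N-\lambda^N-N\lambda^{N-1}(P-\lambda)=(P-\lambda)^2\sum_{i=0}^{N-2}(N-1-i)\lambda^{N-2-i}P^i,
\]
the right-hand side is a sum of squares of $k$-nomials. Hence $\lambda^N\le L(P^N)$.

The polynomial $P^N$ has at most $(DN+1)^n$ terms. They are monomial squares, so each is at most $(P^*)^N$ on $K$. Apply Lemma \ref{lem:point} to each of them, with $s=n$ and $M=DN$. We have $K_S\subseteq K$ by \eqref{eq:slack}, and $L(x^{[2\alpha]})\le1$. Therefore
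\[
\lambda^N\le2(DN+1)^n\,\tau^{-2E}\rho^{-2DN}(P^*)^N .
\]
Here $\tau$ does not depend on $N$, and $E=O(\sqrt N)$. Taking $N$th roots and letting $N\to\infty$ gives $-f_{k,\infty}\le\rho^{-2D}P^*$. Now let $c\to\infty$.

\smallskip
(b) We use the theorem of Grigoriev \cite{Gr} and Schoenebeck \cite{Sc}. It provides constants $a_0,A>0$ and, for every large $n$, a system of $m'\le An$ equations $\sigma_i\sigma_j\sigma_l=b_{ijl}\in\{\pm1\}$, each on three distinct variables, such that:
\begin{itemize}
\item no $\sigma\in\{\pm1\}^n$ satisfies more than $3/4$ of the equations;
\item there is a linear form $\widetilde\E$ on the functions of $\sigma$ of degree at most $2a_0n$ with $\widetilde\E1=1$, with $\widetilde\E q^2\ge0$ for $\deg q\le a_0n$, and with $\widetilde\E\sigma_i\sigma_j\sigma_l=b_{ijl}$ for every equation.
\end{itemize}
Take $2n$ variables $x_{i,+},x_{i,-}$, the constraints $g_i=1-x_{i,+}^2-x_{i,-}^2$, and $f=-P$, where
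\[
P=\frac1{m'}\sum_{\text{equations}}\ \ \sum_{\sigma_i\sigma_j\sigma_l=b_{ijl}}x_{i,\sigma_i}^2x_{j,\sigma_j}^2x_{l,\sigma_l}^2 .
\]
The inner sum runs over the four solutions of the equation. The maximum of $P$ on $K$ is attained where all $g_i$ vanish. There, $P$ is the expected fraction of equations satisfied by a random assignment, so $P^*\le3/4$. With $n=\lfloor(k-1)/(4A)\rfloor$, part (a) gives $f_{k,\infty}\ge-3/4$.

Each inner sum is bounded coefficientwise by $h_ih_jh_l$. Hence every feasible functional of order at least three has $0\le L(P)\le1$. Evaluation at the origin gives the value $0$.

To reach the value $1$, put $u_{i,\pm}=(1\pm\sigma_i)/2$. Let $L(x^{2\beta})=\widetilde\E u^\beta$, and let $L$ vanish on the monomials with an odd exponent. Any polynomial can be written $p=\sum_Sx^Sq_S(x^2)$, where $x^S$ is a product of distinct variables and $x^2$ is the vector of squares. Since $u_{i,\pm}^2=u_{i,\pm}$, we have $L(p^2)=\sum_S\widetilde\E(u^Sq_S(u))^2\ge0$ when $\deg p\le a_0n$. Also, $L$ vanishes on the multiples of each $g_i$, and $L(P)=1$. So $L$ is feasible at every width for $d\le a_0n$, which proves (b).

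\smallskip
(c) Add the constraints $-g_i\ge0$. The last functional remains feasible. Replacing $\sigma$ by $-\sigma$ in its definition gives a feasible functional with $L(P)=0$. So $f_{\ell,d}$ and $\Delta_{\ell,d}$ are unchanged. Let $\mathrm{val}(\sigma)$ be the fraction of equations satisfied by $\sigma$. Then
\[
\tfrac34-P\equiv\sum_{\sigma\in\{\pm1\}^n}\bigl(\tfrac34-\mathrm{val}(\sigma)\bigr)\prod_ix_{i,\sigma_i}^2\pmod{g_1,\dots,g_n}.
\]
The multipliers of the $g_i$ can be taken to be polynomials in the squares of the variables, that is, differences of sums of monomial squares. Thus $f_{2,\infty}\ge f_{1,\infty}\ge-3/4$. \qed

\section{Discussion}\label{sec:disc}
First, the results bear on the exchange between Josz \cite{Jo} and Ahmadi and Majumdar \cite{AMr} about tractability. Fix $D$, $H$ and $\varepsilon$. On packing problems, one Lasserre relaxation of size polynomial in $n$ and $m$ matches or beats every DSOS and SDSOS relaxation, up to the relative error $\varepsilon$. The same is true of any fixed width. Small blocks can still save time at low orders, which is the use advocated in \cite{AMr}. Theorem \ref{th:sharp}(c) shows how much the formulation matters: with equalities, monomial squares alone can outperform all Lasserre relaxations of sublinear order.

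Second, Theorem \ref{th:main} transfers lower bounds. For fixed $D$ and $H$, suppose that a packing problem has a Lasserre relaxation gap of at least $2\varepsilon\Delta_{\infty,d}$ at order $d$. Then it has a gap of at least $\varepsilon\Delta_{\infty,d}$ at \emph{all} orders, for every width up to a constant multiple of $d/\log^3d$, where the constant also depends on $\varepsilon$.

Low-degree sums of squares are known to simulate other methods. Lee, Raghavendra and Steurer \cite{LRS}, and recently Kothari and Lin \cite{KL}, treat semidefinite relaxations of constraint satisfaction problems. Atserias and Hakoniemi \cite{AtH} treat Boolean refutations with few monomials. The use of random restrictions and noise to lower the degree comes from that line of work. Those results depend on the total size of the relaxation or of the certificate. Here the total size is unbounded, and only the individual squares are small.

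Third, some questions remain open. We do not claim that the power of $\varepsilon$, the logarithmic factor, or the dependence on $H$ is optimal. The linear lower bound in $k$ is proved on a product of discs, and particular feasible sets may allow a smaller order. Our theorems also do not cover the r-SDSOS variant, in which $f-\lambda$ is first multiplied by a power of $\sum_ix_i^2$.

\section{Conclusion}\label{sec:conc}
Under packing constraints, the size of the semidefinite blocks caps the useful order of the relaxation. For fixed degree, coefficient bound and relative accuracy, the hierarchy of width $k$ has done all it can by order $O(k\log^3k)$, in any dimension. In the worst case, an order proportional to $k$ is needed.

\end{document}
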